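\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}_\beta}
\newcommand{\Ball}{\mathcal{B}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\etr}{etr}

\begin{document}

\begin{frontmatter}

\title{An elementary derivation of the exact distribution of the largest eigenvalue
of a singular real, complex, or quaternion Wishart matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the formula of Shimizu and Hashiguchi for the
distribution function of the largest eigenvalue of a central singular beta-Wishart
matrix, where $\beta=1,2,4$ and the covariance matrix is any positive definite matrix.
The distribution function is a Gaussian integral over a ball of rectangular matrices.
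We evaluate it by removing one row and one column at a time.
Apart from linear algebra and the defining properties of Jack polynomials, only Euler's
beta integral in one variable is required. No density of the Wishart matrix or of its
eigenvalues is used, and the same argument covers the non-singular case.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:1}

Many eigenvalue distributions in multivariate analysis are series of zonal polynomials.
The theory of these series for a non-singular Wishart matrix was developed by
Constantine~\cite{Constantine1963} and James~\cite{James1964}, and
Sugiyama~\cite{Sugiyama1967} treated the largest eigenvalue by integrating the other
eigenvalues out of their joint density. Edelman and Koev~\cite{Edelman2014} used Jack
polynomials to extend the distributions of the extreme eigenvalues to every $\beta>0$.
Drensky et al.~\cite{Drensky2021} later found series with fewer terms.

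A Wishart matrix is singular when its dimension $m$ exceeds the sample size $n$.
Uhlig~\cite{Uhlig1994} and Srivastava~\cite{Srivastava2003} studied its densities in the
real case, as did Ratnarajah and Vaillancourt~\cite{Ratnarajah2005} in the complex case.
Shimizu and Hashiguchi~\cite[Theorem~8]{Shimizu2021} expressed the distribution function
of its largest eigenvalue for $\beta=1,2,4$ by a heterogeneous hypergeometric function.
Their proof uses the singular Wishart density, the Jacobian of the spectral decomposition,
an integral over the Stiefel manifold, the matrix beta integral, an extension of
Sugiyama's lemma, and the closed form of a Jack polynomial at the identity.
Shinozaki et al.~\cite{Shinozaki2021} followed this method for real elliptical models and
combined the singular and non-singular results in one expression.
A shorter route in the real case can be assembled from classical results: take the density
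of a matrix quadratic form, given by Khatri~\cite{Khatri1966} and
Hayakawa~\cite{Hayakawa1966}, and apply the matrix beta integral of
Constantine~\cite{Constantine1963}. That route still rests on the Jacobians of the polar
and Cholesky decompositions, the splitting formula for zonal polynomials, and their
Laplace transform; see Chapters~2 and~7 of Muirhead~\cite{Muirhead1982}.

In this paper, we prove the theorem of Shimizu and Hashiguchi for $\beta=1,2,4$ and every
positive definite covariance matrix without any of these tools. We stay in the space of
$m\times n$ data matrices, where the rank of the Wishart matrix causes no difficulty.
The only changes of variables are linear maps and ordinary polar coordinates, and the only
integral formula required is Euler's beta integral.
In Section~\ref{sec:2}, we recall the definition of Jack polynomials by principal minors.
In Section~\ref{sec:3}, we integrate these polynomials over the matrix ball by a
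one-step recursion. In Section~\ref{sec:4}, we sum the integrals to obtain the
distribution function.

The two devices in Section~\ref{sec:3} have classical sources. Hua~\cite{Hua1963}
integrated powers of a determinant over matrix balls by lowering the size of the matrix,
and Neretin~\cite{Neretin2002} used Schur complements for related integrals in the real,
complex, and quaternion cases. The use of triangular matrices with principal minors is
standard in the theory of zonal polynomials; see Takemura~\cite{Takemura1984} and
Faraut and Kor\'anyi~\cite{Faraut1994}. The values of our integrals are not new. They are
forms of the matrix beta integral, and Lemma~\ref{lem:ball} corresponds to the
decomposition of a matrix beta variate into scalar ones by
Kshirsagar~\cite{Kshirsagar1961}. Our contribution is the direct proof obtained by
combining the two devices.

\section{Jack polynomials over a real division algebra}\label{sec:2}

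Let $\F$ be $\mathbb{R}$, $\mathbb{C}$, or $\mathbb{H}$ for $\beta=1,2$, or $4$,
respectively. For $Z\in\F^{m\times n}$, we write $Z^\ast$ for the conjugate transpose and
$(dZ)$ for Lebesgue measure in the $\beta mn$ real coordinates. The group
$U_m=\{H\in\F^{m\times m}\mid H^\ast H=I_m\}$ carries the Haar probability measure $(dH)$,
and $\|\cdot\|$ is the Euclidean norm of a vector. Throughout the paper, we put
\begin{align*}
a=\beta/2,\qquad r=\min(m,n),\qquad c=a(m+n-1)+1 .
\end{align*}

For a Hermitian matrix $A$, the sum and the product of the eigenvalues are denoted by
$\tr A$ and $|A|$, and $\etr(A)=\exp(\tr A)$. If $A$ is positive semi-definite, the
spectral theorem shows that the real linear map $v\mapsto Av$ has determinant $|A|^\beta$.
For such matrices, the usual rules for $|BAB^\ast|$ and for Schur complements therefore
hold in the quaternion case too.

Let $P_r^k$ be the set of partitions $\kappa=(\kappa_1,\dots,\kappa_r)$ of $k$ into at most
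$r$ parts, with $\kappa_i=0$ for $i>r$. With
$(\alpha)_j=\alpha(\alpha+1)\cdots(\alpha+j-1)$ and $(\alpha)_0=1$, we set
\begin{align*}
(\alpha)_\kappa=\prod_{i\ge1}\{\alpha-a(i-1)\}_{\kappa_i},\qquad
\Gamma_r^\beta(\alpha)=\pi^{ar(r-1)/2}\prod_{i=1}^{r}\Gamma\{\alpha-a(i-1)\}.
\end{align*}

We use three basic properties of the Jack polynomials $C_\kappa=C_\kappa^\beta$.
First, $C_\kappa(A)$ is a homogeneous symmetric polynomial of degree $k$ in the eigenvalues
of $A$, and zero eigenvalues do not affect its value; see Stanley~\cite{Stanley1989}.
Second, the polynomials are normalized so that
\begin{align}\label{eq:trace}
(\tr A)^k=\sum_{\kappa\in P_r^k}C_\kappa(A)\qquad\text{if }\operatorname{rank}A\le r .
\end{align}
Third, for an $m\times m$ Hermitian matrix $A$ and $\kappa\in P_m^k$, we have
$C_\kappa(I_m)>0$ and
\begin{align}\label{eq:def}
C_\kappa(A)=C_\kappa(I_m)\int_{U_m}\Delta_\kappa(HAH^\ast)(dH),\qquad
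\Delta_\kappa=\prod_{i=1}^{m}\Delta_i^{\kappa_i-\kappa_{i+1}},
\end{align}
where $\Delta_i$ is the leading principal minor of order $i$. Equations \eqref{eq:trace}
and \eqref{eq:def} are the usual definition of zonal polynomials over $\F$; see
Gross and Richards~\cite{Gross1987} and Chapter~XI of Faraut and
Kor\'anyi~\cite{Faraut1994}. Section~2.1 of R\"osler~\cite{Rosler2007} states them together
with the identification with Jack polynomials.

For $Z\in\F^{m\times n}$, let $d_i(Z)$ be the squared distance of the $i$th row from the
span of the preceding rows, where scalars act on the left. Gram--Schmidt orthogonalization
gives $\Delta_i(ZZ^\ast)=d_1(Z)\cdots d_i(Z)$. Hence, with $0^0=1$,
\begin{align*}
D_\kappa(Z):=\Delta_\kappa(ZZ^\ast)=\prod_{i=1}^{m}d_i(Z)^{\kappa_i}.
\end{align*}
If $T=(t_{ij})$ is lower triangular with positive diagonal, then
$d_i(TZ)=t_{ii}^2\,d_i(Z)$ and $d_i(T)=t_{ii}^2$. Thus
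\begin{align}\label{eq:tri}
D_\kappa(TZ)=D_\kappa(T)D_\kappa(Z).
\end{align}

\section{Integral formulas over the matrix ball}\label{sec:3}

The matrix ball is the bounded set
$\Ball_{m,n}=\{Z\in\F^{m\times n}\mid ZZ^\ast<I_m\}$.
For a single row or column, polar coordinates in $\mathbb{R}^{2ap}$ and Euler's beta
integral give
\begin{align}\label{eq:euler}
\int_{z\in\F^{p},\,\|z\|<1}\|z\|^{2j}(1-\|z\|^2)^s(dz)
=\frac{\pi^{ap}}{\Gamma(ap)}\int_0^1t^{ap+j-1}(1-t)^s\,dt
=\pi^{ap}(ap)_j\frac{\Gamma(s+1)}{\Gamma(s+1+ap+j)}
\end{align}
for integers $p\ge1$, $j\ge0$ and real $s\ge0$. We regard a space of matrices with no rows
or no columns as one point of mass one, and take empty products to be one. The two ends of
\eqref{eq:euler} then also agree for $p=j=0$.

The following lemma contains the main computation. Only $s=0$ is needed later, but the
parameter $s$ makes the induction possible.

\begin{lemma}\label{lem:ball}
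For $m,n\ge0$, $\kappa\in P_r^k$, and $s\ge0$, we have
\begin{align}\label{eq:J}
J_{m,n}(\kappa,s):=\int_{\Ball_{m,n}}D_\kappa(Z)\,|I_m-ZZ^\ast|^s(dZ)
=\pi^{amn}(an)_\kappa\prod_{i=1}^{r}
\frac{\Gamma\{s+1+a(i-1)\}}{\Gamma\{s+c+\kappa_i-a(i-1)\}} .
\end{align}
\end{lemma}

\begin{proof}
We use induction on $r$. Both sides equal one if $r=0$. Let $r\ge1$, fix the first row $z$
of $Z$, and put $t=\|z\|^2$. Only $0<t<1$ contributes to the integral. Right multiplication
by an element of $U_n$ preserves $ZZ^\ast$ and Lebesgue measure on the other rows.
When integrating over those rows, we may therefore assume that
\begin{align*}
Z=\begin{pmatrix}\sqrt t&0\\ v&V\end{pmatrix},\qquad
I_m-ZZ^\ast=\begin{pmatrix}1-t&-\sqrt t\,v^\ast\\
-\sqrt t\,v&I_{m-1}-VV^\ast-vv^\ast\end{pmatrix},
\end{align*}
where $v\in\F^{m-1}$ is a column and $V\in\F^{(m-1)\times(n-1)}$.
Since $d_1(Z)=t$ and $d_{i+1}(Z)=d_i(V)$, we have
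$D_\kappa(Z)=t^{\kappa_1}D_{\kappa'}(V)$ with $\kappa'=(\kappa_2,\dots,\kappa_r)$.

The Schur complement of the entry $1-t$ is
\begin{align*}
S=I_{m-1}-VV^\ast-vv^\ast/(1-t),
\end{align*}
and $Z\in\Ball_{m,n}$ if and only if $S>0$. This requires $V\in\Ball_{m-1,n-1}$.
For such $V$, put $R=(I_{m-1}-VV^\ast)^{1/2}$ and make the linear substitution
$v=\sqrt{1-t}\,Ru$. Then $S=R(I_{m-1}-uu^\ast)R$, so the condition $S>0$ becomes
$\|u\|<1$, and
\begin{align*}
|I_m-ZZ^\ast|=(1-t)(1-\|u\|^2)\,|I_{m-1}-VV^\ast|,\qquad
(dv)=(1-t)^{a(m-1)}|I_{m-1}-VV^\ast|^{a}(du).
\end{align*}
The variables $z$, $u$, and $V$ are now separated. Applying \eqref{eq:euler} with $p=n$
and with $p=m-1$, we obtain
\begin{align*}
J_{m,n}(\kappa,s)
&=\int_{\|z\|<1}\|z\|^{2\kappa_1}(1-\|z\|^2)^{s+a(m-1)}(dz)
\int_{\|u\|<1}(1-\|u\|^2)^s(du)\;J_{m-1,n-1}(\kappa',s+a)\\
&=\pi^{a(m+n-1)}(an)_{\kappa_1}\frac{\Gamma(s+1)}{\Gamma(s+c+\kappa_1)}\;
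J_{m-1,n-1}(\kappa',s+a),
\end{align*}
because the factor $\Gamma\{s+1+a(m-1)\}$ cancels. Passing from $(m,n,s)$ to
$(m-1,n-1,s+a)$ raises $s+1$ by $a$ and lowers both $an$ and $s+c$ by $a$. The induction
hypothesis thus supplies the factors of \eqref{eq:J} with $i\ge2$. The powers of $\pi$
agree since $mn=(m+n-1)+(m-1)(n-1)$.
\end{proof}

From now on, $m,n\ge1$. Taking $s=0$ in Lemma~\ref{lem:ball} and using
$\Gamma(\alpha+j)=(\alpha)_j\Gamma(\alpha)$ gives
\begin{align}\label{eq:moment}
\int_{\Ball_{m,n}}D_\kappa(Z)(dZ)=\omega\,\frac{(an)_\kappa}{(c)_\kappa},\qquad
\omega=\pi^{amn}\frac{\Gamma_r^\beta\{a(r-1)+1\}}{\Gamma_r^\beta(c)} .
\end{align}

\begin{theorem}\label{th:jack}
For an invertible matrix $B\in\F^{m\times m}$ and $\kappa\in P_r^k$, we have
\begin{align}\label{eq:jack}
\int_{\Ball_{m,n}}C_\kappa(BZZ^\ast B^\ast)(dZ)
=\omega\,\frac{(an)_\kappa}{(c)_\kappa}\,C_\kappa(BB^\ast).
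\end{align}
\end{theorem}

\begin{proof}
For $H\in U_m$, Gram--Schmidt orthogonalization gives $HB=TK$, where $T$ is lower
triangular with positive diagonal and $K\in U_m$. Here $D_\kappa(T)=D_\kappa(HB)$, and the
map $Z\mapsto KZ$ preserves the ball and its measure. By \eqref{eq:tri} and
\eqref{eq:moment},
\begin{align*}
\int_{\Ball_{m,n}}D_\kappa(HBZ)(dZ)
=D_\kappa(T)\int_{\Ball_{m,n}}D_\kappa(KZ)(dZ)
=\omega\,\frac{(an)_\kappa}{(c)_\kappa}\,D_\kappa(HB).
\end{align*}
Multiplying by $C_\kappa(I_m)$, integrating over $H$, and using \eqref{eq:def} on both
sides gives \eqref{eq:jack}.
\end{proof}

The next identity is usually read off from the closed form of $C_\kappa(I_m)$. Here it
follows by transposition.

\begin{corollary}\label{cor:dual}
For $\kappa\in P_r^k$, we have $(an)_\kappa C_\kappa(I_m)=(am)_\kappa C_\kappa(I_n)$.
\end{corollary}

\begin{proof}
The matrices $ZZ^\ast$ and $Z^\ast Z$ have the same non-zero eigenvalues, and
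$Z\mapsto Z^\ast$ maps $\Ball_{m,n}$ onto $\Ball_{n,m}$, preserving measure. Hence the left
side of \eqref{eq:jack}, with $B$ the identity, is symmetric in $m$ and $n$. So are
$\omega$ and $c$, and the identity follows.
\end{proof}

\section{Exact distribution of the largest eigenvalue}\label{sec:4}

Let $\Sigma$ be an $m\times m$ positive definite Hermitian matrix over $\F$, and let
$X\in\F^{m\times n}$ have the Gaussian density
\begin{align}\label{eq:gauss}
(a/\pi)^{amn}\,|\Sigma|^{-an}\etr\bigl(-a\,\Sigma^{-1/2}XX^\ast\Sigma^{-1/2}\bigr).
\end{align}
The distribution of $W=XX^\ast$ is the beta-Wishart distribution
$\mathcal{W}^\beta_m(n,\Sigma)$, and $\ell_1$ denotes the largest eigenvalue of $W$.
For $m\ge n$ and Hermitian matrices $A$ and $B$ of orders $m$ and $n$, the heterogeneous
hypergeometric function of Shimizu and Hashiguchi~\cite{Shimizu2021} is
\begin{align}\label{eq:het}
{}_1F_1^{(\beta;m,n)}(\alpha;\gamma;A,B)=\sum_{k=0}^{\infty}\sum_{\kappa\in P_n^k}
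\frac{(\alpha)_\kappa}{(\gamma)_\kappa}\frac{C_\kappa(A)C_\kappa(B)}{k!\,C_\kappa(I_m)} .
\end{align}
Formula \eqref{eq:main} below is their Theorem~8, and its case $\beta=1$ is their
Theorem~2.

\begin{theorem}\label{th:main}
Let $W\sim\mathcal{W}^\beta_m(n,\Sigma)$, where $\beta\in\{1,2,4\}$, $m,n\ge1$, and
$\Sigma>0$. For every $x>0$, we have the absolutely convergent expansion
\begin{align}\label{eq:series}
\Pr(\ell_1<x)=\frac{\Gamma_r^\beta\{a(r-1)+1\}\,(ax)^{amn}}{\Gamma_r^\beta(c)\,|\Sigma|^{an}}
\sum_{k=0}^{\infty}\sum_{\kappa\in P_r^k}\frac{(an)_\kappa}{(c)_\kappa}
\frac{C_\kappa(-ax\Sigma^{-1})}{k!}.
\end{align}
In particular, in the singular case $m>n$,
\begin{align}\label{eq:main}
\Pr(\ell_1<x)=
\frac{\Gamma_n^\beta\{(n-1)\beta/2+1\}\,(x\beta/2)^{\beta nm/2}}
{\Gamma_n^\beta\{(n+m-1)\beta/2+1\}\,|\Sigma|^{n\beta/2}}\;
{}_1F_1^{(\beta;m,n)}\left(\frac{m\beta}{2};\frac{(n+m-1)\beta}{2}+1;
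-\frac{\beta}{2}x\Sigma^{-1},I_n\right).
\end{align}
\end{theorem}

\begin{proof}
The event $\ell_1<x$ means that $X=\sqrt x\,Z$ with $Z\in\Ball_{m,n}$.
Put $B=(ax\Sigma^{-1})^{1/2}$. From \eqref{eq:gauss} and $(dX)=x^{amn}(dZ)$, we have
\begin{align*}
\Pr(\ell_1<x)&=\frac{(ax/\pi)^{amn}}{|\Sigma|^{an}}
\int_{\Ball_{m,n}}\etr(-BZZ^\ast B^\ast)(dZ)\\
&=\frac{(ax/\pi)^{amn}}{|\Sigma|^{an}}\sum_{k=0}^{\infty}\frac{(-1)^k}{k!}
\sum_{\kappa\in P_r^k}\int_{\Ball_{m,n}}C_\kappa(BZZ^\ast B^\ast)(dZ).
\end{align*}
The second equality uses \eqref{eq:trace}, as $BZZ^\ast B^\ast$ has rank at most $r$.
The last integrands are non-negative by \eqref{eq:def}, so the absolute values of the terms
sum to the bounded function $\etr(BZZ^\ast B^\ast)$ on the ball. This justifies termwise
integration and proves absolute convergence.
Theorem~\ref{th:jack} and the homogeneity of $C_\kappa$ now give \eqref{eq:series}.

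If $m>n$, then $r=n$. By Corollary~\ref{cor:dual}, we may replace $(an)_\kappa$ in
\eqref{eq:series} by $(am)_\kappa C_\kappa(I_n)/C_\kappa(I_m)$. In view of \eqref{eq:het},
the result is \eqref{eq:main}.
\end{proof}

The series of positive terms in Corollary~5 of \cite{Shimizu2021} follows as it does there.
Write ${}_1F_1^{(\beta;m)}(\alpha;\gamma;A)={}_1F_1^{(\beta;m,m)}(\alpha;\gamma;A,I_m)$.
For real $\alpha$ and $\gamma>a(m-1)$, the Kummer relation states that
${}_1F_1^{(\beta;m)}(\alpha;\gamma;-A)=\etr(-A)\,{}_1F_1^{(\beta;m)}(\gamma-\alpha;\gamma;A)$;
see D\'iaz-Garc\'ia~\cite{Garcia2014}. It is used only in the next corollary.

\begin{corollary}
Under the assumptions of Theorem~\ref{th:main}, we have
\begin{align*}
\Pr(\ell_1<x)=\frac{\Gamma_r^\beta\{a(r-1)+1\}\,(ax)^{amn}}{\Gamma_r^\beta(c)\,|\Sigma|^{an}}
\etr(-ax\Sigma^{-1})\;{}_1F_1^{(\beta;m)}\bigl(a(m-1)+1;c;ax\Sigma^{-1}\bigr).
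\end{align*}
\end{corollary}

\begin{proof}
If $\kappa$ has more than $n$ parts, then $(an)_\kappa$ contains the factor
$(0)_{\kappa_{n+1}}=0$. Hence the series in \eqref{eq:series} equals
${}_1F_1^{(\beta;m)}(an;c;-ax\Sigma^{-1})$. The Kummer relation applies because
$c>a(m-1)$, and $c-an=a(m-1)+1$.
\end{proof}

\section{Conclusion}\label{sec:5}

We derived the distribution function of the largest eigenvalue of a central real, complex,
or quaternion Wishart matrix directly from the Gaussian density of the data.
One Schur complement reduces the required integrals to Euler's beta integral, and one
triangular factorization introduces the covariance matrix.
The singular and non-singular cases differ only in whether the recursion exhausts the
columns or the rows first. The argument uses matrices over $\F$, so it does not cover
values of $\beta$ other than $1$, $2$, and $4$.

\section*{Appendix. A check of the constants for $n=1$}

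Let $n=1$ and $\Sigma=I_m$. Then $r=1$, $c=am+1$, and the only partition of $k$ that occurs
is $(k)$. Equation \eqref{eq:trace} gives $C_{(k)}(I_1)=1$, so
$(a)_kC_{(k)}(I_m)=(am)_k$ by Corollary~\ref{cor:dual}. Thus \eqref{eq:series} becomes
\begin{align*}
\Pr(\ell_1<x)=\frac{(ax)^{am}}{\Gamma(am+1)}\sum_{k=0}^{\infty}\frac{am}{am+k}\frac{(-ax)^k}{k!}
=\frac{1}{\Gamma(am)}\int_0^{ax}t^{am-1}e^{-t}\,dt .
\end{align*}
This agrees with the fact that $\beta\ell_1=\beta\|X\|^2$ has the chi-square distribution
with $\beta m$ degrees of freedom.

\end{document}
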